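# A Wilks Theorem for Moment Models with Many Instruments and Unidentified Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on a scalar functional of a parameter that solves a conditional moment restriction but is not identified. The usual route to a normal approximation forces the estimator of this nuisance parameter to converge, by selection or penalization. We show that convergence is unnecessary. When the number of instrument functions grows at a suitable rate, the ordinary continuously updated GMM and empirical likelihood ratio statistics are asymptotically $\chi^2_1$. The model may be nonlinear and nonsmooth, and the identified set may be infinite dimensional and nonconvex. Besides entropy, tail and approximation conditions, we require that the functional be strongly identified, that most moments be overidentifying, and that distinct solutions have residuals that are not linear transformations of each other. The proof shows that the overidentifying moments pick an approximate solution asymptotically independently of the score. With a fixed number of moments, the null rejection probability of the same test can be arbitrarily close to one.

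**Keywords:** Conditional moment restrictions, partial identification, many instruments.

**JEL Codes:** C12, C14, C26.

## 1 Introduction

Many structural models restrict a parameter $h\in\mathcal H$, which may contain unknown functions, through an equation of the form

$$E[\rho_h(W)\mid Z]=0, \tag{1}$$

where $\rho_h$ is a known residual and $Z$ is an instrument. A functional $\phi(h)$ can be identified even when $h$ is not. In the nonparametric instrumental variables (IV) model $Y=m(X)+\epsilon$, Severini and Tripathi (2006, 2012) show that $\int\nu m$ is identified if

$$E[\theta(Z)\mid X]=\nu(X)/f_X(X) \tag{2}$$

has a solution, and that a solution is necessary for regular $\sqrt n$ estimation.

Santos (2011) builds an asymptotically normal estimator on (2). His nuisance parameter $\theta$ is partially identified. He therefore estimates its identified set, selects one element by minimizing a strictly convex function, and corrects the resulting bias. He also suggests that the approach could serve in other problems with partially identified nuisance functions. Later work on linear models follows the same principle: first make the nuisance estimator converge to a chosen solution, then derive a normal limit.

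There is a good reason for this principle. Different solutions of (1) have different residuals, and hence different scores. An unpenalized estimator picks the solution that best fits the sample, so the score is evaluated at a point chosen with the same data. With finitely many moments this generally leads to nonstandard limits (Phillips, 1989; Choi and Phillips, 1992; Stock and Wright, 2000).

We show that the difficulty disappears when the number of moments grows. Let $q(Z)$ contain $k$ instrument functions, put $g_h=\rho_h\otimes q$, and write $P_n$ for the sample average. The continuously updated criterion of Hansen et al. (1996) and its ratio statistic are

$$Q_n(h)=n\,(P_ng_h)'(P_ng_hg_h')^{-1}(P_ng_h),\qquad LR_n(v)=\inf_{h\in\mathcal H:\,\phi(h)=v}Q_n(h)-\inf_{h\in\mathcal H}Q_n(h). \tag{3}$$

Our main result is that $LR_n(\phi_0)\Rightarrow\chi_1^2$ at the true value $\phi_0$. Inverting the test gives a confidence set of length $O_p(n^{-1/2})$. No set estimator, penalty, bias correction or bootstrap is used. Apart from entropy, tail, approximation and growth conditions, there are three requirements.

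1. The functional is strongly identified. A nonlinear, optimally weighted version of (2) holds at every approximate solution, and $\mathcal H$ contains the corresponding least favorable direction.
2. The population moments essentially vary in only $o(k)$ directions.
3. Distinct solutions do not have residuals that are linear transformations of each other given $Z$.

The mechanism is as follows. Near the identified set, $Q_n$ contains a degenerate U-process of order $\sqrt k$, which is asymptotically Gaussian and independent of the score. It dominates every other source of randomness in the choice among solutions. A Gaussian process is also unlikely to have two distant near-minimizers, whatever deterministic function is added to it. The estimator therefore settles near a possibly random point that is asymptotically unrelated to the score. Under a finite rank condition we show that it does not converge at all.

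Santos (2011) traces the non-uniqueness of $\theta$ to variation in the instrument that is irrelevant for the regressor. Here such variation is useful, and it can be manufactured. For a finite list of moments, one may split the sample at random into a growing number of groups and add up the criteria of the groups. Proposition 4.3 gives conditions under which this restores the $\chi^2_1$ limit in rank deficient GMM.

When $h$ is identified, normal and $\chi^2$ limits are due to Ai and Chen (2003), Donald et al. (2003), Chen and Pouzo (2015) and Chen et al. (2019). Without identification, Babii and Florens (2018), Escanciano and Li (2021) and Bennett et al. (2023a,b) obtain normal limits in linear models by regularization. Santos (2012), Hong (2017) and Chernozhukov et al. (2023) obtain non-pivotal approximations and use the bootstrap. Unlike ours, their methods also cover functionals that are not identified. Chen et al. (2011, 2018) obtain $\chi^2$ limits under partial identification in likelihood and related models, where an identified reduced form determines the criterion to the relevant order.

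The role of the U-statistic term with many moments is known from Han and Phillips (2006), Newey and Windmeijer (2009) and Mikusheva and Sun (2022). To our knowledge, its use as an independent selection device, and the resulting Wilks theorem, are new.

Section 2 presents three examples. Section 3 studies the estimator of the nuisance parameter, and Section 4 contains the main result. Section 5 shows that two of the conditions cannot be dropped, and Section 6 concludes. Proofs are in the appendix.

## 2 Examples

**Example 2.1.** Let $h=m$, $\rho_m=m(X)-Y$ and $\phi(m)=\int\nu m$. This is the problem of Santos (2011), which includes weighted average derivatives. The function $m$ is not identified when $Z$ is incomplete for $X$. ■

**Example 2.2.** Let $h=(\beta,m)$, $\phi(h)=\beta$ and

$$\rho_h=1\{Y\le D\beta+m(X)\}-\tau,\qquad \tau\in(0,1).$$

Write $Z=(Z_1,Z_2)$ and $Y_0=Y-D\beta_0$. The instrument $Z_1$ shifts $D$ and is independent of $(Y_0,X)$ given $Z_2$. The instrument $Z_2$ may be too poor to identify $m$. The residual is discontinuous, and the identified set can be infinite dimensional and need not be convex. ■

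**Example 2.3.** Let $h\in\mathbb R^p$ satisfy finitely many unconditional restrictions $E[\rho_h(W)]=0$. Draw $Z_i$ uniformly on $[0,1]$, independently of the data. Let $q$ contain the indicators of $k$ equal subintervals, multiplied by $\sqrt k$. Then (1) holds, and $Q_n$ is the sum of the continuously updated criteria of $k$ random subsamples. ■

## 3 Nuisance Parameter

This section describes the approximate minimizers of $Q_n$. It uses no differentiability and makes no reference to $\phi$.

### 3.1 Criterion Function

Let $\rho_h\in\mathbb R^{d_\rho}$ and $K=kd_\rho$. Define

$$\mu_h(Z)=E[\rho_h\mid Z],\qquad \Sigma_h(Z)=E[\rho_h\rho_h'\mid Z],\qquad \Omega_h=E[g_hg_h'].$$

The identified set and the set of approximate solutions are

$$\mathcal H_0=\{h\in\mathcal H:\mu_h=0\},\qquad \mathcal H_n=\{h\in\mathcal H:n\|Eg_h\|^2\le k\}.$$

We measure the difference between two residuals by

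$$\Delta^2(h,h')=E\Big[\min_{A\in\mathbb R^{d_\rho\times d_\rho}}E\big[\|\rho_h-A\rho_{h'}\|^2\mid Z\big]\Big].$$

The distribution of the data may change with $n$. The constants $C$, $\gamma$ and $d_\rho$ may not.

**Assumption 3.1.** (i) $\{W_i\}_{i=1}^n$ is i.i.d., $Z$ is a component of $W$, and $\mathcal H_0\neq\emptyset$; (ii) $(\mathcal H,d)$ is a compact metric space of diameter at most $C$, and $\log N(\epsilon,\mathcal H,d)\le C\epsilon^{-\gamma}$ for $\epsilon\le1$, where $\gamma\in[1,2)$; (iii) $\rho$ is jointly Borel measurable, $\sup_h\|\rho_h\|\le F$ with $E[e^{F/C}\mid Z]\le C$, and $\Sigma_h(Z)\succeq I/C$ for all $h$; (iv) for all $h$ and $\delta>0$,
$$E\Big[\sup_{h':\,d(h',h)\le\delta}\|\rho_{h'}-\rho_h\|^2\ \Big|\ Z\Big]\le C\delta^2 .$$

**Assumption 3.2.** (i) The eigenvalues of $E[qq']$ lie in $[1/C,C]$, and $k/C\le\|q(Z)\|^2\le Ck$; (ii) $k\to\infty$ and $k\log^2n=o(n^{(2-\gamma)/4})$.

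**Assumption 3.3.** There is a subspace $V_n\subset\mathbb R^K$ of dimension $o(k)$ such that $\sup_h\operatorname{dist}(Eg_h,V_n)=o(\sqrt{k/n})$.

**Assumption 3.4.** If $h_n,h_n'\in\mathcal H_n$ and $\Delta(h_n,h_n')\to0$ along a subsequence, then $d(h_n,h_n')\to0$ along it.

Assumption 3.1(iv) is a conditional version of the continuity condition in Chen et al. (2003). For Lipschitz residuals $d$ can be the supremum norm. For indicator residuals with a bounded conditional density it can be the square root of that norm. Assumption 3.3 says that most moments are overidentifying. Assumption 3.4 allows identification to fail because the instrument is poor, but not because the parametrization is redundant.

**Remark 3.1.** Let $Z\in[0,1]^{d_z}$ have a density bounded above and away from zero, and let $q$ be normalized tensor product B-splines with equally spaced knots. Then Assumption 3.2(i) holds. Suppose the functions $\mu_h$ lie in a Hölder ball of order $r$. They are within $O(J^{-r/d_z})$ of a $J$ dimensional space, so Assumption 3.3 holds when $k/n^{d_z/(2r+d_z)}\to\infty$. For $\gamma=1$, this is compatible with Assumption 3.2(ii) if $r>3d_z/2$. In Example 2.3, Assumption 3.3 holds whenever $k\to\infty$. ■

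Let $\mathbb G_n=\sqrt n(P_n-E)$, and set

$$M_h=\sqrt n\,\Omega_h^{-1/2}Eg_h,\qquad N_h=\Omega_h^{-1/2}\mathbb G_ng_h,\qquad e_h=\Omega_h^{-1/2}(g_h-Eg_h).$$

Lemmas B.1 and B.2 imply that, uniformly on $\mathcal H_n$,

$$Q_n(h)=K+\sqrt k\,U_n(h)+R_n(h)+O_p(1), \tag{4}$$

where

$$U_n(h)=\frac1{n\sqrt k}\sum_{i\ne j}e_h(W_i)'e_h(W_j),\qquad R_n(h)=2M_h'N_h+\|M_h\|^2 .$$

The leading term $K$ does not depend on $h$, so it does not act as a penalty.

### 3.2 The Selected Element

The term $R_n$ can be large and irregular. However, its infimum over any relevant part of $\mathcal H$ turns out to be deterministic up to $o_p(\sqrt k)$. We therefore need a bound on near ties that holds for every deterministic drift.

**Lemma 3.1.** *Let $(U_1,\dots,U_L)$ be a centered Gaussian vector, $\kappa\in\mathbb R^L$ and $\eta>0$. Let $\mathcal A$ be the set of $j$ for which $\kappa_j+U_j\le\min_i(\kappa_i+U_i)+\eta$. Put $\delta_{ij}=\{E(U_i-U_j)^2\}^{1/2}$. Then*

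$$E\Big[\max_{i,j\in\mathcal A}\delta_{ij}\Big]\le2\Big(\pi\,\eta\,E\big[\max_jU_j\big]\Big)^{1/2}.$$

This quantifies the uniqueness lemma of Kim and Pollard (1990). Bounds of the same type are used in online learning by Block et al. (2022). We give a short direct proof.

For a nonnegative sequence $\eta_n=o(\sqrt k)$, define

$$\hat{\mathcal H}=\{h\in\mathcal H:Q_n(h)\le\inf Q_n+\eta_n\}.$$

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold, and let the estimator $\hat h$ belong to $\hat{\mathcal H}$ with probability tending to one.*

*(i) $\hat{\mathcal H}\subset\mathcal H_n$ with probability tending to one, and the diameter of $\hat{\mathcal H}$ is $o_p(1)$.*

*(ii) For $h\in\mathcal H_n$, let $b_h\in\mathbb R^K$ be nonrandom, with $b_h'\Omega_hb_h=1$ and $\|b_h-b_{h'}\|\le Cd(h,h')$. Put $S_n(h)=b_h'\mathbb G_ng_h$, with $S_n=0$ off $\mathcal H_n$. Then $S_n(\hat h)\Rightarrow N(0,1)$. Moreover, $S_n(\hat h)$ is asymptotically independent of $\hat h$: for $G\sim N(0,1)$,*

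$$E\big[f_n(\hat h)\{\psi(S_n(\hat h))-E\psi(G)\}\big]\to0 \tag{5}$$

*whenever $f_n:\mathcal H\to[-1,1]$ and $\psi:\mathbb R\to[-1,1]$ are 1-Lipschitz.*

Part (i) says that the near-minimizers cluster at one point. That point can remain random in the limit.

**Proposition 3.1.** *Under the conditions of Theorem 3.1, suppose that $\{Eg_h:h\in\mathcal H\}$ spans a space of bounded dimension and that the diameter of $\mathcal H_0$ is bounded away from zero. Then no nonrandom sequence $h_n^*$ satisfies $d(\hat h,h_n^*)=o_p(1)$, even along a subsequence.*

The dimension condition always holds in Example 2.3. It holds in Example 2.1 when the conditional expectation operator has bounded rank.

## 4 Asymptotic Normality

We now introduce the conditions on $\phi:\mathcal H\to\mathbb R$. Let $\mathcal N=\{h\in\mathcal H:\|\mu_h\|_2\le1/C\}$. Let $\Pi$ be the componentwise $L^2$ projection on the span of $q$.

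**Assumption 4.1.** The functional $\phi$ is continuous. There are a number $\phi_0$ and functions $\theta_h(Z)\in\mathbb R^{d_\rho}$ such that, for all $h,h'\in\mathcal N$:

(i) $\sigma_h^2\equiv E[\theta_h'\Sigma_h\theta_h]\in[1/C,C]$ and $\|\theta_h-\theta_{h'}\|_2\le Cd(h,h')$;

(ii) $|\phi(h)-\phi_0-E[\theta_h'\mu_h]|\le C\|\mu_h\|_2^2$;

(iii) for $|t|\le1/C$ there is $h_t\in\mathcal H$ with $\phi(h_t)=\phi(h)+t$, $d(h_t,h)\le C|t|^{1/2}$ and
$$\big\|\mu_{h_t}-\mu_h-t\,\Sigma_h\theta_h/\sigma_h^2\big\|_2\le C|t|\,(|t|+\|\mu_h\|_2);$$

(iv) $\sup_{\mathcal H}\|\mu_h-\Pi\mu_h\|_2+\sup_{\mathcal N}\|\theta_h-\Pi\theta_h\|_2=o(n^{-1/4})$.

Part (ii) is the nonlinear counterpart of (2), and implies that $\phi=\phi_0$ on $\mathcal H_0$. Part (iii) says that $\mathcal H$ contains a least favorable direction, so that $\theta_h$ is the optimal instrument at $h$. These conditions correspond to the Riesz representer condition of Ai and Chen (2003) and the strong identification condition of Bennett et al. (2023a). Part (iv) holds in the setting of Remark 3.1 if the $\theta_h$ lie in the same Hölder ball and the splines have high enough order. None of these objects has to be known or estimated.

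### 4.1 Main Result

**Theorem 4.1.** *Let Assumptions 3.1–3.4 and 4.1 hold, and let $Q_n(\hat h)\le\inf Q_n+o_p(1)$. Put $w_n(v)=\sqrt n\,(v-\phi(\hat h))/\sigma_{\hat h}$.*

*(i) $w_n(\phi_0)\Rightarrow N(0,1)$, and $w_n(\phi_0)$ is asymptotically independent of $\hat h$ in the sense of (5).*

*(ii) For every $c>0$,*
$$\sup_{v\in\mathbb R}\big|\min\{LR_n(v),c\}-\min\{w_n(v)^2,c\}\big|=o_p(1).$$

*In particular, $LR_n(\phi_0)\Rightarrow\chi_1^2$. For each $z>0$, the set $\{v:LR_n(v)\le z^2\}$ is within Hausdorff distance $o_p(n^{-1/2})$ of the interval $\phi(\hat h)\pm z\sigma_{\hat h}/\sqrt n$.*

The confidence set is thus the optimally weighted Wald interval that one would report if $\hat h$ estimated a unique solution. Its scaled length may remain random, but its limiting coverage is exact.

The result extends to other common criteria. Let $\varrho:\mathbb R\to[-\infty,\infty)$ be concave and three times continuously differentiable near zero, with $\varrho(0)=0$, $\varrho'(0)=1$ and $\varrho''(0)=-1$. The choice $\varrho(x)=\log(1+x)$ gives empirical likelihood.

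**Corollary 4.1.** *Under the same assumptions, Theorem 4.1 holds with $Q_n$ replaced by either of the following.*

*(i) The generalized empirical likelihood criterion $2\sup_\lambda\sum_i\varrho(\lambda'g_h(W_i))$.*

*(ii) The minimum distance criterion $n(P_ng_h)'\{\tau(1-\tau)P_nqq'\}^{-1}(P_ng_h)$, provided that $\rho_h\in\{-\tau,1-\tau\}$ and $\sup_h\|\mu_h-\Pi\mu_h\|_2=O(\sqrt{k/n})$.*

The second is the optimally weighted criterion that Chen and Pouzo (2015) use for quantile IV.

**Remark 4.1.** The distribution may change with $n$, so these limits are uniform over any class on which the assumptions hold uniformly. Weak identification of $h$ is allowed as long as Assumption 4.1 holds. That assumption excludes sequences in which a weakly identified direction biases $\phi$ at order $n^{-1/2}$, as can occur in Stock and Wright (2000). Graham and Rotnitzky (2026) show that, without restrictions of this kind, Wald intervals in linear models with non-unique solutions can undercover along local alternatives. ■

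**Remark 4.2.** The test should not be applied to a functional that is not identified. By Theorem 3.1(i), the confidence set for a continuous functional shrinks to a point even then. ■

### 4.2 The Examples

In Propositions 4.1 and 4.2, $X\in[0,1]^{d_x}$ has density $f_X\ge1/C$, and $\|\cdot\|_{\infty,s}$ is the Hölder norm of order $s$. The parameter space is fixed, and the distribution may change with $n$.

**Proposition 4.1.** *In Example 2.1, let $\mathcal H=\{m:\|m\|_{\infty,s}\le B\}$ with $s>d_x/2$, and put $\gamma=\max\{1,d_x/s\}$. Suppose that:*

*(i) $E[e^{|Y|/C}\mid Z]\le C$, $\operatorname{Var}(Y\mid X,Z)\ge1/C$, and some solution $m_0$ has $\|m_0\|_{\infty,s}\le B-1/C$;*

*(ii) for each $m\in\mathcal N$ there is $\xi_m$ with $\|\xi_m\|_{\infty,s}\le C$ such that $\theta_m=E[\xi_m(X)\mid Z]/\Sigma_m(Z)$ solves (2), with $\|\theta_m\|_2\ge1/C$ and $\|\theta_m-\theta_{m'}\|_2\le C\|m-m'\|_\infty$.*

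*If Assumptions 3.2, 3.3 and 4.1(iv) hold, then so do the conclusions of Theorem 4.1.*

For a fixed distribution whose conditional expectation operator has finite rank, and $\nu\ne0$, condition (ii) is equivalent to the solvability of (2). In general it is stronger. Santos (2011) instead imposes a range condition involving the structural function, and we do not claim to weaken his assumptions.

**Proposition 4.2.** *In Example 2.2, let $m=p'c+\bar m$, where $p$ is a fixed vector of continuous functions, $(\beta,c)$ ranges over a compact box, and $\|\bar m\|_{\infty,s}\le B$ with $s>d_x$. Put $\gamma=\max\{1,2d_x/s\}$. Let $|D|\le C$, let $R$ bound $|D\beta+m(X)|$ on $\mathcal H$, and suppose that $\mathcal H_0\neq\emptyset$ and:*

*(i) the density $f(y\mid D,X,Z)$ is bounded by $C$, is $C$-Lipschitz in $y$, and is at least $1/C$ for $|y|\le R+1$;*

*(ii) $|\beta-\beta_0|\le C\|\mu_h-E[\mu_h\mid Z_2]\|_2$ on $\mathcal H$;*

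*(iii) with $f_m=f(D\beta_0+m(X)\mid D,X,Z)$, the equation $E[f_m(D-p(X)'c_m)\mid Z_2]=0$ has solutions satisfying $\|c_m\|\le C$ and $\|c_m-c_{m'}\|\le C\|m-m'\|_\infty$;*

*(iv) each $h\in\mathcal N$ has a representation with $(\beta,c)$ at distance at least $1/C$ from the boundary of the box.*

*Let $u_m=E[f_m(D-p(X)'c_m)\mid Z]$ and $\theta_h=(u_m/\Sigma_{\beta_0,m})/E[u_m^2/\Sigma_{\beta_0,m}]$. If Assumptions 3.2, 3.3 and 4.1(iv) hold, then so do the conclusions of Theorem 4.1.*

**Remark 4.3.** Condition (ii) says that $Z_1$ is relevant for $D$. Condition (iii) holds if $Z_2$ takes $\dim(p)$ values and the matrix with rows $E[f_mp(X)'\mid Z_2=z]$ has a uniformly bounded inverse. It also holds if $E[D\mid Y_0,X,Z_2]=p(X)'c$ for a bounded $c$, as in a randomized experiment with $p=1$. In that case $Z_2$ may be an arbitrarily weak instrument for $X$. ■

**Proposition 4.3.** *In Example 2.3, fix the distribution. Let $\mathcal H\subset\mathbb R^p$ be compact and convex, and let Assumption 3.1 hold with $d(h,h')=\|h-h'\|^{1/2}$. Suppose that:*

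*(i) $\mu$ and $\phi$ are twice continuously differentiable on an open set $O\supset\mathcal H$, and at every zero of $\mu$ in $O$ we have $\phi=\phi_0$ and $\nabla\phi\ne0$;*

*(ii) the Jacobian $\dot\mu_h$ has constant rank near each point of $\mathcal H_0$;*

*(iii) for each $h\in\mathcal H_0$, some $v\in\ker\dot\mu_h$ has $h+v\in\operatorname{int}\mathcal H$;*

*(iv) for distinct $h,h'\in\mathcal H_0$, no matrix $A$ satisfies $\rho_h=A\rho_{h'}$ almost surely.*

*If $k\to\infty$ and $k\log^2n=o(n^{1/4})$, then the conclusions of Theorem 4.1 hold, with $\sigma_h^2=\nabla\phi(h)'(\dot\mu_h'\Sigma_h^{-1}\dot\mu_h)^+\nabla\phi(h)$.*

The rank need not be known, and it may differ across components of $\mathcal H_0$. Condition (iii) is automatic at interior points. Under point identification and full rank, $\sigma_h^2$ is the efficient GMM variance, so splitting the sample has no first order cost.

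## 5 A Counterexample

One model shows that neither $k\to\infty$ nor Assumption 3.4 can be dropped. Fix $J\ge2$ and $a\ge0$. Let $W=(\varepsilon_0,\dots,\varepsilon_J)$ consist of independent $N(0,I_J)$ vectors, and let $\iota_j$ be the $j$th coordinate vector of $\mathbb R^J$. For $h=(\beta,j)\in[-1,1]\times\{1,\dots,J\}$, set

$$\rho_h=\beta\iota_j-\frac{\varepsilon_0+a\varepsilon_j}{\sqrt{1+a^2}},\qquad\phi(h)=\beta .$$

Use the instruments of Example 2.3. Then $\beta_0=0$ is identified and $j$ is not. Let $c_\alpha$ be the $1-\alpha$ quantile of $\chi^2_1$.

**Proposition 5.1.** *(i) For each fixed $k$ and $\epsilon>0$, there is $a>0$ such that*
$$\liminf_nP(LR_n(0)>c_\alpha)\ge1-(1-\alpha)^J-\epsilon.$$

*(ii) For each $a>0$, if $k\to\infty$ and $k\log^2n=o(n^{1/4})$, then $P(LR_n(0)>c_\alpha)\to\alpha$.*

*(iii) If $a=0$ and $k$ is as in (ii), all assumptions except 3.4 hold, and $\liminf_nP(LR_n(0)>c_\alpha)\ge1-(1-\alpha)^J$.*

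The example also shows that $k$ may need to be large when distinct solutions have very similar residuals. Our results are asymptotic and do not say how large.

## 6 Conclusion

Under the conditions above, a partially identified nuisance parameter does not have to be estimated consistently. A growing set of overidentifying moments chooses among the solutions asymptotically independently of the score. Ordinary ratio tests for a strongly identified functional then keep their $\chi^2_1$ limit, in nonlinear and nonsmooth models as well as linear ones. We leave open the rate of this approximation, and whether it survives when the population moments vary in a fixed fraction of the $K$ directions.

## APPENDIX A - Notation and Definitions

| Symbol | Meaning |
|---|---|
| $a\lesssim b$ | $a\le C'b$ for a constant $C'$ depending only on the constants in the assumptions |
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
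| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_{HS}$ | $L^2$ norm and Hilbert–Schmidt norm |
| $N$, $N_{[\,]}$ | covering and bracketing numbers |
| $B_n$ | $\sqrt k\log n$ |
| $\delta_n$ | $(k\log k)^{-1/(2-\gamma)}$ |
| $\zeta_n$ | $(\sqrt k\log k)^{-1}$ |

Probability spaces are complete, so suprema over Borel subsets of $\mathcal H$ are measurable. Assumption 3.2(ii) gives

$$k^2\log^4n=o(\sqrt n),\qquad\delta_n^{-2}\log^2n=o(\sqrt n),\qquad\delta_n\le(k\log k)^{-1}\le\zeta_n,\qquad\zeta_n^{-\gamma}=o(k). \tag{6}$$

## APPENDIX B - Proofs of Results

For $a\in\mathbb R^K$, write $a'g_h=\rho_h'Aq$, where $A$ has Frobenius norm $\|a\|$. Conditioning on $Z$ shows that the eigenvalues of $\Omega_h$ are bounded above and away from zero, and that

$$\|a'(g_h-g_{h'})\|_2\lesssim\|a\|\,d(h,h'). \tag{7}$$

By the Cauchy–Schwarz inequality, $\Sigma_h(Z)$ and $\Omega_h$ are Lipschitz in $h$ in operator norm. Hence so are $\Omega_h^{-1}$ and $\Omega_h^{-1/2}$.

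*Truncation.* Choose $C'$ so that $E[(1+F^2)1\{F>C'\log n\}\mid Z]\le n^{-8}$. Replace $\rho_h$ by

$$\rho_h1\{F\le C'\log n\}+E[\rho_h1\{F>C'\log n\}\mid Z].$$

This leaves $\mu_h$ unchanged and changes conditional second moments by $O(n^{-4})$. Assumptions 3.1–3.4 are preserved with a larger $C$. With probability tending to one, every sample residual changes by at most $n^{-8}$. Together with Lemma B.1(i) for the truncated model, this shows that $Q_n$, $U_n$, $R_n$ and $S_n$ change by $o_p(1)$ uniformly. Renormalizing $b_h$ is also negligible.

In proving Lemmas B.1–B.4, Theorem 3.1 and Proposition 3.1, we may therefore assume $\|g_h\|\lesssim B_n$. Their conclusions in probability and in distribution transfer to the original model.

**Lemma B.1.** *Under Assumptions 3.1 and 3.2: (i) $E\sup_h\|P_ng_hg_h'-\Omega_h\|=o(1/k)$; (ii) $\sup_{d(h,h')\le\delta}\|\mathbb G_n(g_h-g_{h'})\|$ is $o_p(1)$ for $\delta=\zeta_n$ and $o_p(k^{-1/2})$ for $\delta=\delta_n$.*

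**Proof:** Let $\mathcal F=\{a'g_h:\|a\|\le1,\ h\in\mathcal H\}$. If $\|a-a_0\|\le\epsilon/\sqrt k$ and $d(h,h_0)\le\epsilon$, then

$$|a'g_h-a_0'g_{h_0}|\lesssim\epsilon F+\|A_0q\|\sup_{d(h',h_0)\le\epsilon}\|\rho_{h'}-\rho_{h_0}\|.$$

The right side has $L^2$ norm $\lesssim\epsilon$. Thus, for $\epsilon\le1$,

$$\log N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|_2)\lesssim k\log(2k/\epsilon)+\epsilon^{-\gamma}.$$

The same bound holds for differences of elements of $\mathcal F$ and for $\{f^2/B_n:f\in\mathcal F\}$. All these classes are uniformly $O(B_n)$.

For such a class with $L^2$ radius $\delta$ and bracketing integral $\mathcal J$, Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of $|\mathbb G_n|$ by a multiple of $\mathcal J+\mathcal J^2B_n/(\delta^2\sqrt n)$. For $\delta_n\le\delta\le1$, this is at most a multiple of

$$\delta\sqrt{k\log k}+\delta^{1-\gamma/2}+(k\log k+\delta^{-\gamma})B_n/\sqrt n. \tag{8}$$

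For (i), apply (8) with $\delta=1$ to the class $\{f^2/B_n\}$. The expectation in (i) is $\lesssim B_n\sqrt{k\log k/n}$, which is $o(1/k)$ by (6).

For (ii), use (7). At $\delta=\zeta_n$, (8) is $o(1)$. At $\delta=\delta_n$, its first two terms are at most $(k\log k)^{-1/2}$. Since $k\log k\le\delta_n^{-\gamma}=\delta_n^{-2}/(k\log k)$, the last term is $o(k^{-1/2})$ by (6). ■

**Lemma B.2.** *Let Assumptions 3.1 and 3.2 hold. Let $X_n$ be either $U_n$, or $h\mapsto b_h'\mathbb G_ng_h$ on a subset of $\mathcal H$, where $b_h$ is nonrandom, bounded and Lipschitz uniformly in $n$. Then $\sup_h|X_n(h)|=O_p(1)$, and for every $\epsilon>0$,*

$$\lim_{\delta\downarrow0}\limsup_nP\Big(\sup_{d(h,h')\le\delta}|X_n(h)-X_n(h')|>\epsilon\Big)=0. \tag{9}$$

*Furthermore, uniformly on $\mathcal H$,*

$$\|N_h\|^2=K+\sqrt k\,U_n(h)+O_p(1)=K+O_p(\sqrt k). \tag{10}$$

**Proof:** We have $\|N_h\|^2=\sqrt kU_n(h)+P_n\|e_h\|^2$. By Lemma B.1(i), $P_n\|\Omega_h^{-1/2}g_h\|^2=K+o_p(1)$ and $\|\Omega_h^{-1/2}P_ng_h\|\le1+o_p(1)$ uniformly. Also $\|\Omega_h^{-1/2}Eg_h\|\le1$. This proves the first equality in (10).

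We use Corollary 3.4 of Giné et al. (2000). For a bounded, symmetric, degenerate kernel $H$ and $u\ge1$, outside an event of probability $\lesssim e^{-u}$,

$$\Big|\frac1n\sum_{i\ne j}H(W_i,W_j)\Big|\lesssim\|H\|_{HS}\sqrt u+\|H\|u+\sup_w\|H(w,\cdot)\|_2\frac{u^{3/2}}{\sqrt n}+\|H\|_\infty\frac{u^2}n .$$

Here $\|H\|$ is the norm of the associated operator on $L^2$.

Let $\mathcal T_h$ be the operator with kernel $e_h(w)'e_h(w')$, and take $H=(\mathcal T_h-\mathcal T_{h'})/\sqrt k$. The map $a\mapsto a'e_h$ from $\mathbb R^K$ to $L^2$ has norm at most one and is Lipschitz in $h$. Since $H$ has rank at most $2K$,

$$\|H\|\lesssim d(h,h')/\sqrt k,\qquad\|H\|_{HS}\lesssim d(h,h'). \tag{11}$$

Also $\sup_w\|H(w,\cdot)\|_2\lesssim B_n/\sqrt k$ and $\|H\|_\infty\lesssim B_n^2/\sqrt k$. For $u\le k$, the last two terms in the inequality are therefore $\lesssim kB_n/\sqrt n=o(\zeta_n)$. So, for $1\le u\le k$, outside an event of probability $\lesssim e^{-u}$,

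$$|X_n(h)-X_n(h')|\lesssim\max\{d(h,h'),\zeta_n\}\sqrt u. \tag{12}$$

For $X_n(h)=b_h'\mathbb G_ng_h$, (12) follows from (7) and Bernstein's inequality, whose second term is $\lesssim uB_n/\sqrt n=o(\zeta_n)$.

Let $\pi_ih$ be a point nearest to $h$ in a minimal $2^{-i}$-net of the index set. Let $i_1$ be the first integer with $2^{-i_1}\le\zeta_n$, and fix $i_0$. For $i_0<i\le i_1$, apply (12) to all pairs $(\pi_ih,\pi_{i-1}h)$. For $i=i_0$, apply it to the pairs $(\pi_{i_0}h,\pi_{i_0}h')$ with $d(h,h')\le2^{-i_0}$.

At level $i$, take $u$ to be a large multiple of $2^{i\gamma}$, which is $o(k)$ by (6). Outside an event of probability $\lesssim\sum_{i\ge i_0}\exp(-2^{i\gamma})$, the increments along every chain add up to $\lesssim2^{-i_0(1-\gamma/2)}$. This proves (9) for $h\mapsto X_n(\pi_{i_1}h)$. Since $EX_n(h)^2\lesssim1$ and the net at level $i_0$ has bounded size, it also gives $\sup_h|X_n(\pi_{i_1}h)|=O_p(1)$.

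It remains to pass from the net to all $h$. Start with $X_n=U_n$ and write $h'=\pi_{i_1}h$. The first equality in (10) gives $\sup_h\|N_{h'}\|=O_p(\sqrt k)$. By Lemma B.1(ii), uniformly in $h$,

$$\|N_h-N_{h'}\|\lesssim\|\mathbb G_n(g_h-g_{h'})\|+\zeta_n\|N_{h'}\|=o_p(1).$$

The first equality in (10) now gives $\sup_h|U_n(h)-U_n(h')|=o_p(1)$. This proves the claims for $U_n$, and the second equality in (10). For the linear process, the difference at points within $\zeta_n$ is $\lesssim\|\mathbb G_n(g_h-g_{h'})\|+\zeta_n\|N_{h'}\|=o_p(1)$. ■

**Lemma B.3.** *Let Assumptions 3.1 and 3.2 hold, and let $S_n$ be as in Theorem 3.1. Let $h_1,\dots,h_L\in\mathcal H_n$ depend on $n$, with $L$ fixed. Every subsequence has a further subsequence along which $(U_n(h_j))_j$ and $(S_n(h_j))_j$ converge jointly to independent centered Gaussian vectors $U$ and $S$. Moreover, $ES_j^2=1$, and along this subsequence*

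$$\limsup_n\Delta(h_i,h_j)\lesssim\|U_i-U_j\|_2\lesssim\liminf_nd(h_i,h_j). \tag{13}$$

**Proof:** A fixed linear combination of these variables equals $\sum_jY_j$, where

$$Y_j=\frac2n\sum_{i<j}H(W_i,W_j)+\frac{s(W_j)}{\sqrt n}.$$

Here $H$ is a linear combination of the kernels $\mathcal T_{h_l}/\sqrt k$, and $s$ is centered with $\|s\|_2=O(1)$ and $\|s\|_\infty=O(B_n)$. We have $\|H\|=O(k^{-1/2})$ and $\|H\|_{HS}=O(1)$. The $Y_j$ are martingale differences. With $H_2$ the kernel of the squared operator, their conditional variances add up to

$$\frac4{n^2}\sum_i(n-i)H_2(W_i,W_i)+\frac8{n^2}\sum_{i<j}(n-j)H_2(W_i,W_j)+\frac4{n^{3/2}}\sum_i(n-i)(Hs)(W_i)+\|s\|_2^2 .$$

The first term is $2\|H\|_{HS}^2+o_p(1)$, because $H_2(w,w)=O(\log^2n)$. The second and third terms are centered. Their variances are of order $\|H\|^2\|H\|_{HS}^2$ and $\|H\|^2\|s\|_2^2$, and both are $O(1/k)$. Furthermore,

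$$\sum_jEY_j^4\lesssim n^{-2}EH(W_1,W_2)^4+n^{-1}EH_2(W,W)^2+n^{-1}Es^4\to0 .$$

Pass to a subsequence along which all covariances converge. The martingale central limit theorem gives a normal limit with variance $\lim(2\|H\|_{HS}^2+\|s\|_2^2)$. There is no cross term, so $U$ and $S$ are independent. On $\mathcal H_n$, $\operatorname{Var}S_n(h)=1-O(k/n)$.

We have $\|U_i-U_j\|_2^2=\lim2\|\mathcal T_{h_i}-\mathcal T_{h_j}\|_{HS}^2/k$, so (11) gives the upper bound in (13).

For the lower bound, let $\mathcal P_h$ be the $L^2$ projection on the span of the components of $g_h$. Let $\Gamma$ be the centering operator. Then $\mathcal T_h=\Gamma\mathcal P_h\Gamma$, so $\|\mathcal T_h-\mathcal P_h\|_{HS}\le2$. Applying projections componentwise,

$$\|\mathcal P_h-\mathcal P_{h'}\|_{HS}^2\ge\|(I-\mathcal P_{h'})\mathcal P_h\|_{HS}^2=E\|\Omega_h^{-1/2}(g_h-\mathcal P_{h'}g_h)\|^2\gtrsim E\|g_h-\mathcal P_{h'}g_h\|^2 .$$

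Each component of $\mathcal P_{h'}g_h$ has the form $c(Z)'\rho_{h'}$. Conditioning on $Z$, the last expectation is at least

$$E\Big[\|q\|^2\min_AE\big[\|\rho_h-A\rho_{h'}\|^2\mid Z\big]\Big]\gtrsim k\,\Delta^2(h,h').$$

This proves (13). ■

**Lemma B.4.** *Under Assumptions 3.1–3.3, $\sup_{h\in\hat{\mathcal H}}\|M_h\|=o_p(\sqrt k)$.*

**Proof:** By Lemma B.1(i), $Q_n(h)=(1+o_p(1/k))\|N_h+M_h\|^2$ uniformly on $\mathcal H$. Evaluating at a point of $\mathcal H_0$ gives $\inf Q_n\le K+O_p(\sqrt k)$. By (10), uniformly on $\hat{\mathcal H}$,

$$\|M_h\|=O_p(\sqrt k),\qquad\|M_h\|^2\le2|M_h'N_h|+O_p(\sqrt k). \tag{14}$$

Write $M_h'N_h=\sqrt n(Eg_h)'y_h$, where $y_h=\Omega_h^{-1}\mathbb G_ng_h$ satisfies $\sup_h\|y_h\|=O_p(\sqrt k)$.

Take a $\zeta_n$-net of $\mathcal H$ and a $1/2$-net of the unit sphere of $V_n$. There are $e^{o(k)}$ pairs $(h,v)$. Bernstein's inequality and a union bound give $\max|v'y_h|=o_p(\sqrt k)$ over these pairs. By Lemma B.1(ii), $y_h$ changes by $o_p(1)$ over distances of at most $\zeta_n$. Hence the projection of $y_h$ on $V_n$ is uniformly $o_p(\sqrt k)$.

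The component of $\sqrt nEg_h$ orthogonal to $V_n$ is uniformly $o(\sqrt k)$. Thus $\sup_{\hat{\mathcal H}}|M_h'N_h|=o_p(k)$, and (14) gives the result. ■

**Proof of Lemma 3.1:** Let $\Phi(u)=\min_j(\kappa_j+u_j)$ and $w=E\max_jU_j$. Let $U'$ be an independent copy of $U$. For $t>0$ and $i,j\in\mathcal A$,

$$\Phi(U+tU')\le\Phi(U)+\eta+t\min\{U_i',U_j'\}.$$

Since $E\min\{U_i',U_j'\}=-\delta_{ij}/\sqrt{2\pi}$, conditioning on $U$ gives

$$E\Phi(U+tU')\le E\Phi(U)+\eta-\frac t{\sqrt{2\pi}}E\max_{i,j\in\mathcal A}\delta_{ij}.$$

On the other hand, $U+tU'$ has the law of $\sqrt{1+t^2}\,U$, and

$$\Phi(\sqrt{1+t^2}\,U)\ge\Phi(U)+(\sqrt{1+t^2}-1)\min_jU_j.$$

So $E\Phi(U+tU')\ge E\Phi(U)-t^2w/2$. Therefore $E\max_{i,j\in\mathcal A}\delta_{ij}\le\sqrt{2\pi}\,(\eta/t+tw/2)$. Minimize over $t$. ■

**Proof of Theorem 3.1:** We may enlarge $\eta_n$ so that $\eta_n\ge1$. By Lemma B.4, there is a nonrandom $r_n\to0$ such that, with probability tending to one,

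$$\hat{\mathcal H}\subset\mathcal H_n^\circ\equiv\{h:\|M_h\|\le r_n\sqrt k\}.$$

For large $n$, $\mathcal H_n^\circ\subset\mathcal H_n$. This proves the inclusion in (i).

*Step 1: Reduction to a deterministic drift.* Fix $\delta>0$. Let $h_1,\dots,h_L$ be a maximal $\delta$-separated subset of $\mathcal H_n^\circ$. Then $L$ is bounded in $n$. Partition $\mathcal H_n^\circ$ into Borel cells $\mathcal C_j\ni h_j$, each within distance $\delta$ of $h_j$.

Put $R_j=\inf_{\mathcal C_j}R_n$ and $f_h=2M_h'\Omega_h^{-1/2}g_h$, so that $R_n(h)=\mathbb G_nf_h+\|M_h\|^2$. Let $R_j^{(i)}$ be the value of $R_j$ when $W_i$ is replaced by an independent copy $W_i'$. If $h$ attains $R_j$, then

$$R_j^{(i)}-R_j\le n^{-1/2}\{f_h(W_i')-f_h(W_i)\}.$$

If the infimum is not attained, use a minimizing sequence. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and Lemma B.1(i) give

$$\operatorname{Var}R_j\le\sum_iE(R_j^{(i)}-R_j)_+^2\le2E\sup_{\mathcal C_j}P_nf_h^2+2\sup_{\mathcal C_j}Ef_h^2\lesssim r_n^2k .$$

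Set $\kappa_{nj}=ER_j/\sqrt k$ and $\omega_n(\delta)=\sup_{d(h,h')\le\delta}|U_n(h)-U_n(h')|$. By (4),

$$\max_j\Big|\frac{\inf_{\mathcal C_j}Q_n-K}{\sqrt k}-U_n(h_j)-\kappa_{nj}\Big|\le\omega_n(\delta)+o_p(1).$$

Hence the index of every cell that meets $\hat{\mathcal H}$ minimizes $U_n(h_j)+\kappa_{nj}$ to within $2\omega_n(\delta)+o_p(1)$. Let $\hat\jmath$ be the first exact minimizer.

*Step 2: No distant ties.* Fix $\epsilon>0$. By Assumption 3.4, there is $c_\epsilon>0$ such that, for large $n$, $d(h,h')\ge\epsilon$ implies $\Delta(h,h')\ge c_\epsilon$ on $\mathcal H_n$. For $\eta>0$, let $\mathcal E_n$ be the event that $U_n(h_j)+\kappa_{nj}$ has two $\eta$-minimizers $i,j$ with $d(h_i,h_j)\ge\epsilon$. We claim that

$$\limsup_nP(\mathcal E_n)\lesssim\sqrt\eta/c_\epsilon, \tag{15}$$

with a constant that does not depend on $\delta$.

Take a subsequence that attains the upper limit. Refine it so that $L$ and the set of pairs with $d(h_i,h_j)\ge\epsilon$ are constant, all distances converge, Lemma B.3 applies, and

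$$\kappa_{nj}-\min_i\kappa_{ni}\to\kappa_j\in[0,\infty].$$

Indices with $\kappa_j=\infty$ are $\eta$-minimizers with vanishing probability and can be discarded. By the upper bound in (13), Assumption 3.1(ii) and Dudley's entropy bound, $E\max_jU_j\lesssim1$ uniformly in $\delta$. By the lower bound in (13), every pair in the definition of $\mathcal E_n$ has $\|U_i-U_j\|_2\gtrsim c_\epsilon$. The portmanteau theorem, Lemma 3.1 and Markov's inequality now give (15).

Choose $\eta$ so that the bound in (15) is at most $\epsilon$. By (9), choose $\delta\le\epsilon$ so that $\limsup_nP(\omega_n(\delta)>\eta/3)\le\epsilon$. Step 1 then yields

$$\limsup_nP\Big(\sup_{h\in\hat{\mathcal H}}d(h,h_{\hat\jmath})>2\epsilon\Big)\le2\epsilon. \tag{16}$$

Since $\epsilon$ is arbitrary, (i) follows.

*Step 3: Independence.* Keep this $\delta$, and refine an arbitrary subsequence as in Step 2. The $h_j$ are $\delta$-separated, so $U_i-U_j$ is nondegenerate for $i\ne j$. Hence $U_j+\kappa_j$ has an almost surely unique minimizer $j^*$, and

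$$(\hat\jmath,S_n(h_{\hat\jmath}))\Rightarrow(j^*,S_{j^*}).$$

The index $j^*$ is a function of $U$, which is independent of $S$. So $S_{j^*}$ is standard normal and independent of $j^*$. This proves (5) with $h_{\hat\jmath}$ in place of $\hat h$.

By (16) and (9) for $S_n$, replacing $h_{\hat\jmath}$ by $\hat h$ changes the expectation by an amount whose upper limit vanishes as $\epsilon\downarrow0$. This proves (5). The case $f_n=1$ gives the normal limit. ■

**Proof of Proposition 3.1:** Let $v_1,\dots,v_J$ be an orthonormal basis of the span. By Lemma B.2, $\sup_h|v_j'\Omega_h^{-1}\mathbb G_ng_h|=O_p(1)$ for each $j$. Thus $|M_h'N_h|\le\|M_h\|O_p(1)$ and $R_n(h)\ge-O_p(1)$ uniformly. Since $R_n=0$ on $\mathcal H_0$, (4) gives

$$U_n(\hat h)\le\inf_{\mathcal H_0}U_n+o_p(1).$$

Suppose $d(\hat h,h_n^*)=o_p(1)$ along a subsequence. By Theorem 3.1(i), we may take $h_n^*\in\mathcal H_n$. Choose $h_n\in\mathcal H_0$ with $d(h_n,h_n^*)$ bounded away from zero. By (9), $U_n(h_n^*)-U_n(h_n)\le o_p(1)$. However, by Lemma B.3 and Assumption 3.4, this difference has a nondegenerate centered normal limit along a further subsequence. This is a contradiction. ■

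**Lemma B.5.** *Let Assumptions 3.1, 3.2 and 4.1 hold. For large $n$ there are vectors $b_h$, $h\in\mathcal H_n$, as in Theorem 3.1(ii), and numbers $\tilde\sigma_h=\sigma_h+o(1)$, such that $T_n(h)=\sqrt n\,b_h'P_ng_h$ satisfies*

$$T_n(h)=S_n(h)+\sqrt n(\phi(h)-\phi_0)/\tilde\sigma_h+o(1) \tag{17}$$

*uniformly on $\mathcal H_n$. Write $h^t=h_{t\tilde\sigma_h/\sqrt n}$. For each fixed $\bar t$, uniformly in $h\in\mathcal H_n$ and $|t|\le\bar t$,*

$$Q_n(h^t)=Q_n(h)+2tT_n(h)+t^2+o_p(1). \tag{18}$$

**Proof:** On $\mathcal H_n$, $\|\Pi\mu_h\|_2\lesssim\sqrt{k/n}$. Hence $\|\mu_h\|_2=o(n^{-1/4})$, and $\mathcal H_n\subset\mathcal N$ for large $n$. Define

$$c_h=E[(\Sigma_h\theta_h)\otimes q],\qquad\tilde\sigma_h^2=c_h'\Omega_h^{-1}c_h,\qquad b_h=\Omega_h^{-1}c_h/\tilde\sigma_h .$$

Then $\tilde\sigma_hb_h'g_h=\tilde\theta_h(Z)'\rho_h$, where $\tilde\theta_h$ is the $\Sigma_h$-weighted projection of $\theta_h$ on the span of $q$. So $\|\tilde\theta_h-\theta_h\|_2=o(n^{-1/4})$ and $\tilde\sigma_h^2=\sigma_h^2+o(n^{-1/2})$. The maps $c_h$, $\tilde\sigma_h$ and $b_h$ are Lipschitz in $h$. By Assumption 4.1(ii),

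$$\phi(h)-\phi_0=E[\tilde\theta_h'\mu_h]+o(n^{-1/2})=\tilde\sigma_hb_h'Eg_h+o(n^{-1/2}),$$

which is (17).

Next, $d(h^t,h)=O(n^{-1/4})=o(\delta_n)$ by (6). Assumption 4.1(iii) and Lemma B.1(ii) give

$$\big\|\sqrt nP_ng_{h^t}-\sqrt nP_ng_h-t\,\Omega_hb_h\big\|=o(n^{-1/4})+o_p(k^{-1/2})=o_p(k^{-1/2}).$$

Also $\|\sqrt nP_ng_h\|=O_p(\sqrt k)$ by (10). The weight matrices at $h$ and $h^t$ are both within $o_p(1/k)$ of $\Omega_h^{-1}$, by Lemma B.1(i) and $\delta_n=o(1/k)$. Expanding the quadratic form gives (18). ■

**Proof of Theorem 4.1:** Apply Theorem 3.1 with $\eta_n=k^{1/4}$ and the vectors $b_h$ of Lemma B.5. Together with (9), it gives, uniformly on $\hat{\mathcal H}$,

$$S_n(h)=S_n(\hat h)+o_p(1),\qquad\tilde\sigma_h=\sigma_{\hat h}+o_p(1). \tag{19}$$

Fix $c>0$, and consider all $h$ with $Q_n(h)\le\inf Q_n+c+1$. For large $n$ they belong to $\hat{\mathcal H}$. In (18), take $t=-\operatorname{sign}(T_n(h))\min\{|T_n(h)|,\bar t\}$ with $\bar t^2=c+2$. Since $Q_n(h^t)\ge\inf Q_n$,

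$$\min\{T_n(h)^2,c+2\}\le Q_n(h)-\inf Q_n+o_p(1).$$

With probability tending to one the right side is below $c+2$. So, uniformly over these $h$,

$$T_n(h)^2\le Q_n(h)-\inf Q_n+o_p(1). \tag{20}$$

In particular, $T_n(\hat h)=o_p(1)$. Then (17) gives $w_n(\phi_0)=S_n(\hat h)+o_p(1)$, and (i) follows from Theorem 3.1(ii).

By (17) and (20), $\sqrt n(\phi(h)-\phi_0)=O_p(1)$ uniformly over the same $h$. Subtracting (17) at $\hat h$ and using (19) gives $T_n(h)=w_n(\phi(h))+o_p(1)$. Take the infimum in (20) over $\{h:\phi(h)=v\}$ to obtain

$$w_n(v)^2\le LR_n(v)+o_p(1)\quad\text{uniformly on }\{v:LR_n(v)\le c\}.$$

Conversely, let $w_n(v)^2\le c$ and $t=w_n(v)\sigma_{\hat h}/\tilde\sigma_{\hat h}$. Then $\phi(\hat h^t)=v$, and (18) gives

$$LR_n(v)\le Q_n(\hat h^t)-\inf Q_n=w_n(v)^2+o_p(1)$$

uniformly. These two bounds prove (ii). The remaining claims follow from (i) and (ii). ■

**Proof of Corollary 4.1:** Let $\tilde Q_n$ be the new criterion. Since $\inf Q_n\le K+O_p(\sqrt k)$, it suffices to show

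$$\sup_h\big|\min\{\tilde Q_n(h),2K\}-\min\{Q_n(h),2K\}\big|=o_p(1). \tag{21}$$

(i) Let $\hat\Omega=P_ng_hg_h'$, $x=\sqrt n\,\hat\Omega^{1/2}\lambda$ and $y=\sqrt n\,\hat\Omega^{-1/2}P_ng_h$, so that $Q_n(h)=\|y\|^2$. With probability tending to one, $\max_i|\lambda'g_h(W_i)|\lesssim B_n\sqrt{k/n}$ for all $h$ and all $\|x\|\le3\sqrt{2K}$. On this ball, Taylor's theorem gives

$$2\sum_i\varrho(\lambda'g_h(W_i))=2x'y-\|x\|^2+O(kB_n\sqrt{k/n}),$$

and the remainder is $o(1)$.

If $\|y\|^2\le2K$, the objective is negative on the boundary of the ball and zero at the origin. By concavity its supremum is attained inside, and equals $\|y\|^2+o(1)$. If $\|y\|^2>2K$, the point $x=\sqrt{2K}\,y/\|y\|$ gives a value of at least $2K-o(1)$. This proves (21).

(ii) A second moment calculation gives $\|P_nqq'-Eqq'\|=O_p(k/\sqrt n)=o_p(1/k)$. Where either criterion is at most $2K$, (10) gives $\|Eg_h\|=O_p(\sqrt{k/n})$, and hence $\|\mu_h\|_2=O_p(\sqrt{k/n})$. Since $\rho_h^2=\tau(1-\tau)+(1-2\tau)\rho_h$,

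$$\|\Omega_h-\tau(1-\tau)Eqq'\|\lesssim\sqrt k\,\|\mu_h\|_2=o_p(1/k).$$

The two weight matrices therefore differ by $o_p(1/k)$ on this set, which proves (21). ■

The next two proofs use the following fact about scalar residuals. Suppose that $E[(\rho_h-a\rho_{h'})^2\mid Z]\gtrsim(1-a)^2$ for all $a$. Writing $\rho_h-\rho_{h'}=(\rho_h-a\rho_{h'})+(a-1)\rho_{h'}$ then gives

$$\|\rho_h-\rho_{h'}\|_2\lesssim\Delta(h,h'). \tag{22}$$

**Proof of Proposition 4.1:** Take $d$ to be the supremum norm. Assumption 3.1 follows from (i) and Theorem 2.7.1 of van der Vaart and Wellner (1996). The variance of $\rho_m-a\rho_{m'}$ given $(X,Z)$ is at least $(1-a)^2/C$, so (22) holds. Since $\mathcal H$ is equicontinuous and $f_X\ge1/C$, Assumption 3.4 follows.

Assumption 4.1(i) follows from (ii). By (2), $\phi(m)-\phi(m_0)=E[\theta_m\mu_m]$ and $\phi(\xi_m)=\sigma_m^2$. The first identity is Assumption 4.1(ii). For Assumption 4.1(iii), set

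$$m_t=m+\lambda|t|(m_0-m)+t'\xi_m/\sigma_m^2,\qquad t'=t+\lambda|t|(\phi(m)-\phi_0).$$

Then $\phi(m_t)=\phi(m)+t$ and $\mu_{m_t}-\mu_m=t'\Sigma_m\theta_m/\sigma_m^2-\lambda|t|\mu_m$. Choose $\lambda$ large. Then shrink $\mathcal N$ and the range of $t$ so that $|t'|\le2|t|$ and $\lambda|t|\le1$. The slack in $\|m_0\|_{\infty,s}$ ensures that $m_t\in\mathcal H$.

Finally, consider the finite rank case mentioned after the proposition. Choose smooth $\xi^1,\dots,\xi^J$ whose conditional expectations form a basis of the range. Let $\xi_m$ in their span solve $E[\theta_m(Z)\xi^j(X)]=\int\nu\xi^j$ for all $j$. This linear system is uniformly nonsingular and Lipschitz in $m$. If (2) is solvable, both $v\mapsto E[\theta_m(Z)v(X)]$ and $v\mapsto\int\nu v$ vanish on the null space of the operator. They therefore agree everywhere, so $\theta_m$ solves (2). ■

**Proof of Proposition 4.2:** Take $d(h,h')=(|\beta-\beta'|+\|m-m'\|_\infty)^{1/2}$. If $d(h,h')\le\delta$, the residuals differ only when $|Y-D\beta-m(X)|\lesssim\delta^2$. Together with the entropy bound for Hölder balls, this gives Assumption 3.1.

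The event $Y\le-R$ has conditional probability at least $1/C$, and on it all residuals equal $1-\tau$. So (22) holds, and by (i),

$$E|D(\beta-\beta')+m(X)-m'(X)|\lesssim\Delta^2(h,h').$$

On $\mathcal H_n$, $\beta\to\beta_0$ uniformly by (ii) and Assumption 4.1(iv). Equicontinuity then gives Assumption 3.4.

By conditional independence, $\mu_{\beta_0,m}$ and $\Sigma_{\beta_0,m}$ depend only on $Z_2$. So does $E[f_mp(X)'c_m\mid Z]$, which is the derivative of $\mu_{\beta_0,m+tp'c_m}$ at $t=0$. Let $\dot\mu=E[f_mD\mid Z]$ be the derivative of $\mu_{\beta,m}$ in $\beta$ at $\beta_0$. Then (iii) gives $u_m=\dot\mu-E[\dot\mu\mid Z_2]$. Dividing (ii) by $|\beta-\beta_0|$ and letting $\beta\to\beta_0$ gives $\|u_m\|_2\ge1/C$. Assumption 4.1(i) follows.

Moreover, $E[\theta_h\mid Z_2]=0$ and $E[\theta_h\dot\mu]=1$. Expanding in $\beta$,

$$E[\theta_h\mu_h]=\beta-\beta_0+O(|\beta-\beta_0|^2).$$

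Since $|\beta-\beta_0|\le C\|\mu_h\|_2$, this is Assumption 4.1(ii).

By (iv), $h_t=(\beta+t,\ m-tp'c_m)$ belongs to $\mathcal H$ for small $t$. It satisfies

$$\mu_{h_t}-\mu_h=tu_m+O\big(|t|(|t|+|\beta-\beta_0|)\big).$$

Finally, $\Sigma_h=\Sigma_{\beta_0,m}+O(|\beta-\beta_0|)$, so $u_m=\Sigma_h\theta_h/\sigma_h^2+O(|\beta-\beta_0|)$. This proves Assumption 4.1(iii). ■

**Proof of Proposition 4.3:** We may take $\gamma=1$. Assumptions 3.2 and 3.3 hold by construction, since $Eg_h=\mu_h\otimes Eq$. Limit points of sequences in $\mathcal H_n$ lie in $\mathcal H_0$, and $\Delta$ is continuous. So (iv) gives Assumption 3.4.

Near $\mathcal H_0$, define

$$\xi_h=(\dot\mu_h'\Sigma_h^{-1}\dot\mu_h)^+\nabla\phi(h),\qquad\theta_h=\Sigma_h^{-1}\dot\mu_h\xi_h .$$

Let $\Lambda_h$ be the projection on the row space of $\dot\mu_h$. Then $\dot\mu_h'\theta_h=\Lambda_h\nabla\phi(h)$ and $\nabla\phi(h)'\xi_h=\sigma_h^2$. By (ii), $\Lambda_h$ is continuously differentiable and $\theta_h$ is $d$-Lipschitz. Since $\mu_h$ and $\theta_h$ do not depend on $Z$, Assumption 4.1(iv) holds with no error. By compactness, it suffices to verify the remaining conditions near each $h_0\in\mathcal H_0$.

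By the constant rank theorem, the zeros of $\mu$ near $h_0$ form a manifold with tangent spaces $\ker\dot\mu$. Each nearby $h$ also has a zero $\bar h\in O$ with $\|h-\bar h\|\lesssim\|\mu_h\|$. Since $\phi$ is constant on the manifold, $(I-\Lambda_{\bar h})\nabla\phi(\bar h)=0$. Hence $\|(I-\Lambda_h)\nabla\phi(h)\|\lesssim\|\mu_h\|$, and $\sigma_h$ is bounded away from zero. Furthermore,

$$\phi(h)-\phi_0=\nabla\phi(h)'(h-\bar h)+O(\|\mu_h\|^2)=\theta_h'\mu_h+O(\|\mu_h\|^2).$$

Let $v_0$ be given by (iii) at $h_0$, and put $v=(I-\Lambda_h)v_0$. For $h$ near $h_0$, a ball of fixed radius around $h+v$ lies in $\mathcal H$. By convexity, for a large fixed $\lambda$ and small $t$,

$$h_t=h+\lambda|t|v+t'\xi_h/\sigma_h^2\in\mathcal H\qquad\text{whenever }|t'|\le2|t|.$$

We have $\phi(h_t)-\phi(h)=t'+O(|t|(|t|+\|\mu_h\|))$. The intermediate value theorem gives $t'=t+O(|t|(|t|+\|\mu_h\|))$ for which $\phi(h_t)=\phi(h)+t$. Finally, $\mu_{h_t}-\mu_h=t'\Sigma_h\theta_h/\sigma_h^2+O(t^2)$. This verifies Assumption 4.1. ■

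**Proof of Proposition 5.1:** Take $d(h,h')=|\beta-\beta'|+1\{j\ne j'\}$. We have $\mu_h=\beta\iota_j$ and $\Sigma_h=I+\beta^2\iota_j\iota_j'$. Assumption 4.1 holds with $\theta_h=\iota_j$ and $h_t=(\beta+t,j)$. Assumptions 3.1–3.3 hold when $k$ is as in (ii).

For $j\ne j'$, we have $\Delta^2(h,h')\ge Ja^2/(1+a^2)$. Also $\beta\to0$ on $\mathcal H_n$. So Assumption 3.4 holds when $a>0$, and Theorem 4.1 gives (ii).

If $a=0$, then $Q_n(0,j)$ does not depend on $j$. Lemma B.5 does not use Assumption 3.4. It gives $LR_n(0)\ge\max_jS_n(0,j)^2-o_p(1)$, and the $S_n(0,j)$ are independent standard normal variables. This proves (iii).

For fixed $k$, let $x_j=\iota_j\otimes Eq$. These vectors are orthonormal. Uniformly over bounded $t$,

$$Q_n(t/\sqrt n,j)=\|N_{(0,j)}+tx_j\|^2+o_p(1).$$

Jointly in $j$, $N_{(0,j)}\Rightarrow G_j^a=(G_0+aG_j)/\sqrt{1+a^2}$, where $G_0,\dots,G_J$ are independent standard Gaussian vectors. Taking $t=-x_j'N_{(0,j)}$ bounds $LR_n(0)$ below by a variable that converges in distribution to

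$$\min_j\|G_j^a\|^2-\min_j\big\{\|G_j^a\|^2-(x_j'G_j^a)^2\big\}.$$

As $a\downarrow0$, this converges almost surely to $\max_j(x_j'G_0)^2$, the largest of $J$ independent $\chi_1^2$ variables. This proves (i). ■
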